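# A Tight Hessian Sample Lower Bound for Snapshot-Based Subsampled Newton Methods at the Cubic Regularization Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao and Zhang showed that variance-reduced cubic regularization finds an approximate local solution of an average of $N$ smooth functions with $O(\epsilon^{-3/2})$ iterations and $O(N+N^{2/3}\epsilon^{-3/2})$ Hessian samples. We prove a lower bound under their smoothness assumption. It holds for every randomized algorithm that makes $O(\epsilon^{-3/2})$ queries, each of which is either a full snapshot or an average over a fresh, uniformly random batch. Batch sizes may be adaptive, gradients may be exact, and memory and computation are unrestricted. For fixed problem constants and small $\epsilon$, such an algorithm needs $\Omega(\min\{N+N^{2/3}\epsilon^{-3/2},\ \epsilon^{-5/2}\})$ Hessian samples in dimension $\widetilde O(\epsilon^{-3/2})$, even to find a first-order stationary point. The upper bound is therefore optimal in this model when $\epsilon=O(N^{-2/3})$. The result follows from a trade-off between snapshots and batch samples. It separates snapshot estimators from recursive ones, which evaluate one batch at two iterates and lie outside the model.

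**Keywords:** cubic regularization, subsampled Newton method, variance reduction, Hessian sample complexity, oracle lower bound.

## 1 Introduction

We study how many component Hessians are needed for the nonconvex problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1N\sum_{i=1}^N f_i(x).$$

Let $L$ and $\rho$ be Lipschitz constants of the component gradients and Hessians, and let $\Delta$ bound the initial gap. For a tolerance $\epsilon$, put

$$T=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{L^2}{\rho\epsilon}.$$

The cubic regularization (CR) method [10] moves from $x$ to $x+\xi$, where $\xi$ minimizes $g^T\xi+\frac12\xi^TH\xi+\frac\sigma6\|\xi\|^3$. With $g=\nabla F(x)$ and $H=\nabla^2F(x)$, it takes $O(T)$ iterations to achieve $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I$.

Stochastic variance-reduced CR (SVRC) computes a full Hessian only at occasional snapshots $\tilde x$. At other iterates it draws a random batch $\mathcal B$ and uses

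$$H=\nabla^2F(\tilde x)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(\nabla^2f_i(x)-\nabla^2f_i(\tilde x)\big).\tag{1}$$

With $S$ evenly spaced snapshots, the analysis of Zhang, Xiao and Zhang [18] calls for batches of order $(T/S)^2$. The cost $NS+T^3/S^2$ is then minimized at $O(N+N^{2/3}T)$.

This calculation concerns one estimator and one step rule. With the same information, a method could pool old samples, adapt its batch sizes, or correct $H$ using gradient differences. We show that, in the worst case and at high accuracy, none of this saves more than a constant factor if the method makes $O(T)$ queries.

### 1.1 Related works

Table 1 lists the relevant bounds. Plain subsampled CR (SCR) was analyzed in [9, 16]. Estimator (1) gives the exponent $2/3$ with logarithmic factors in [13, 20]. It does so without them in [18], where Hessian smoothness is measured in the Frobenius norm. Recursive estimators [12, 19] reach the exponent $1/2$ by evaluating each batch at two consecutive iterates.

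| Source | Access to Hessians | Hessian samples |
|---|---|---|
| CR [10] | full batches | $O(NT)$ |
| SCR [9, 16] | fresh batches | $\widetilde O(\min\{N,\kappa\}T)$ |
| SVRC [13, 20] | snapshots, fresh batches | $\widetilde O(N+N^{2/3}T)$ |
| SVRC [18] | snapshots, fresh batches | $O(N+N^{2/3}T)$ |
| Recursive [12, 19] | one batch at two iterates | $\widetilde O(N+N^{1/2}T)$ |
| Wu et al. [15] | exact Hessians, $N=1$ | $\Omega(T)$ |
| This paper | fresh batches | $\Omega(\min\{N,\kappa\}T)$ |
| This paper | snapshots, fresh batches | $\Omega(\min\{N+N^{2/3}T,\ \kappa T\})$ |

*Table 1. Bounds for methods with $O(T)$ queries. The bounds of [18] and of this paper use the Frobenius norm, and the others use the spectral norm. Ours require $T$ and $\kappa$ to exceed a constant.*

Carmon et al. [4] proved that $\Omega(T)$ queries are necessary even with exact derivatives. Emmenegger et al. [8] gave finite-sum lower bounds, and Wu et al. [14] found the optimal number $\Theta(N+N^{3/4}T)$ of component queries when $L$ is unrestricted. These results, like the stochastic bounds in [2], also charge for gradients. They do not bound the number of Hessian samples alone.

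Hessians can be traded for extra gradients [1, 7], so a lower bound on Hessians must limit the gradient queries. For one function, Wu et al. [15] determined this trade-off under spectral-norm smoothness. Their bound has no dependence on $N$. To our knowledge, it was open whether the exponent $2/3$ for Hessian samples is forced by the information that SVRC uses.

### 1.2 Contributions and outline

Consider algorithms that make $O(T)$ queries, each a snapshot or an average over a fresh uniform batch. Let $T$ and $\kappa$ be sufficiently large. Theorem 3.4 shows that an algorithm with $S\le cT$ snapshots needs Hessian batches of total size

$$\Omega\big(T\min\{N,\ \kappa,\ T^2/S^2\}\big).$$

Corollary 3.6 deduces the last row of Table 1. Both results hold for the weaker goal $\|\nabla F(x)\|\le\epsilon$. They are proved for the Frobenius class of [18], so they also hold for the larger spectral class.

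The main new argument is Lemma 3.3. A batch average reveals one linear functional of the $N$ components. For a fresh batch, this functional is almost orthogonal to those of all nearby queries, past and future. Hence its noise cannot be cancelled without a nearby snapshot. We also need exact gradients to be slow on a function with a Frobenius-Lipschitz Hessian, which we obtain from a trace bound for random unitary matrices (Lemma 2.2).

Several ingredients have precedents:

- Chains of hidden random directions with flat gates come from [4].
- Linear systems with sequentially revealed, saturated right-hand sides appear in [17].
- In [15], one Wishart matrix of order $O(\ell^3)$ serves $\ell^2$ such systems, and earlier polynomial solutions are charged to the query budget. We use the same scaling and accounting.
- Conditioning on the observed part of a random matrix follows [3, 5].
- Hiding a weak signal in component noise is central to [11, 14].

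Section 2 defines the model and the hard instances. Section 3 proves the lower bounds, and Section 4 discusses their scope. Four supporting lemmas are proved in the appendices.

## 2 The oracle model and the hard instances

We use the smoothness conditions of [18].

**Assumption 2.1.** We have $F(0)-\inf F\le\Delta$, and for all $i,x,x'$,

$$\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(x')\|_F\le\rho\|x-x'\|.$$

An algorithm may make three kinds of query, each at any point $x$.

1. **Gradient batch.** The algorithm chooses a size $1\le n\le N$ and sampling with or without replacement. The oracle draws a fresh uniform batch $\mathcal B$. It returns the indices, together with the value and gradient at $x$ of $f_{\mathcal B}=\frac1n\sum_{i\in\mathcal B}f_i$. No Hessian samples are charged.
2. **Hessian batch.** This is the same query, but it also returns $\nabla^2f_{\mathcal B}(x)$. It costs $n$ Hessian samples.
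3. **Snapshot.** The oracle returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$ for every $i$. It costs $N$ Hessian samples.

The queries and the output are arbitrary measurable functions of the history and a random seed. A gradient batch of size $N$ without replacement gives $F(x)$ and $\nabla F(x)$ exactly. All three algorithms of [18] fit this model with at most three queries per iteration, once any batch larger than $N$ is replaced by the full set.

Below, $C$ and $c$ denote positive absolute constants whose values may change.

### 2.1 Linear systems with a random unitary matrix

Let $\ell$ be a positive multiple of $10^5$, and put $k=\ell^2$, $W=10^{10}\ell^3$ and $r=1-1/\ell$. We identify $\mathbb C^W$ with $\mathbb R^{2W}$ through $\langle a,y\rangle=\operatorname{Re}a^*y$. We write $\int\phi$ for the mean of $\phi$ on the unit circle.

Let $U$ be a Haar-distributed $W\times W$ unitary matrix. The first lemma says that adaptive products cannot favor any part of its spectrum. It is proved in Appendix A.

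**Lemma 2.2.** A procedure, whose seed is independent of $U$, adaptively chooses vectors $v_n$ and asks for either $Uv_n$ or $U^*v_n$. Let $V_0=\{0\}$. Let $V_n$ be the complex span of $V_{n-1}$ and $v_n$ in the first case, and of $V_{n-1}$ and $U^*v_n$ in the second. If $P_n$ is the orthogonal projector onto $V_n$, then every continuous $\phi\ge0$ satisfies

$$\mathbb E\operatorname{tr}\big[(P_n-P_{n-1})\phi(U)\big]\le\int\phi .$$

Define $M=\ell^2(I-rU)^*(I-rU)$, so that $I\preceq M\preceq4\ell^2I$. The Poisson kernel formula gives $M^{-1}=h(U)$, where

$$h(\zeta)=\frac1{2\ell-1}\sum_{n\in\mathbb Z}r^{|n|}\zeta^n,\qquad 0<h\le1,\qquad \int h^2\le\int h\le\frac1\ell.\tag{2}$$

Let $\tilde h$ be this series truncated to $|n|\le10\ell$. Independently of $U$, draw $k$ independent circular complex Gaussian vectors $a$ with $\mathbb E\,aa^*=(\ell/W)I$. The *key* of $a$ is $w=\tilde h(U)a$. It can be computed with $20\ell$ products. The next lemma is proved in Appendix B.

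**Lemma 2.3.** With probability at least $1/2$, all $k$ vectors satisfy

$$\|a\|^2\le2\ell,\qquad a^*M^{-1}a\le2,\qquad \|M^{-1}a\|^2\ge\tfrac15,\qquad \|M^{-1}a-w\|\le\tfrac1{50}.\tag{3}$$

### 2.2 The objective

Fix an integer $G\ge1$, and put $J=10k(G+1)$ and $D=2W+1$. The variable is

$$x=(p,z_1,\dots,z_J),\qquad p=(t,y)\in\mathbb R\times\mathbb C^W=\mathbb R^D,\qquad z_j\in\mathbb R^{d_0}.$$

The coordinate $t$ must pass *gates* at $1,\dots,J$. Passing gate $j$ requires aligning $z_j$ with a hidden vector $u_j$. The $u_j$ are independent and uniform on the unit sphere.

For $e=1,\dots,G$, *segment* $e$ consists of the gates $10ke+1,\dots,10ke+k$. We call these gates *locked*. Each segment receives an independent copy $U_e,M_e,(a_j,w_j)$ of the data of Section 2.1, conditioned on (3), with one vector for each of its gates. A locked gate will disclose $u_j$ only when $y$ is close to $w_j$. For the other gates we set $a_j=0$.

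Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\chi'<0$ in between. Let $\Psi=1-\chi$, $\Phi=2+\arctan$ and $R=d_0^{1/4}$. Define

$$s_j=\Psi(u_j^Tz_j)\,\chi(\|z_j\|/R),\qquad \Phi_j=\Phi(u_j^Tz_j)\,\chi(\|z_j\|/R),\qquad s_0=1,\quad\Phi_0=0,$$

$$\beta_j(t)=\chi(8|t-j|),\qquad \varsigma(v)=\int_0^v\chi(|u|/3)\,du .$$

Let $\psi_j(y)=\chi(10\|y-w_j\|)$ for locked gates and $\psi_j=1$ otherwise.

The function $\omega(t)=\Psi(4t+3/2)$ rises from $0$ to $1$ on $[-\frac18,\frac18]$. Put $\omega_0(t)=1-\omega(t-1)$, and $\omega_j(t)=\omega(t-j)-\omega(t-j-1)$ for $1\le j\le J$. Let $A_j(t)=1+\int_0^t\omega_j$. With $c_e=(10ke,0)\in\mathbb R^D$, define

$$Q_e(p)=\tfrac12\,\chi\Big(\frac{\|p-c_e\|}{2k}\Big)\,\big\langle y,(4\ell^2I-M_e)y\big\rangle .$$

The unscaled objective is

$$\begin{aligned}\bar F(x)={}&\Lambda\Big(t-2\sum_{j=0}^JA_j(t)s_j\Big)+\frac\lambda2\sum_{j=1}^J\|z_j\|^2+2\ell^2\|y\|^2-\sum_{e=1}^GQ_e(p)\\&-\sum_{j=1}^J\beta_j(t)\Big[s_{j-1}\,\varsigma(\langle a_j,y\rangle)+\eta\,\psi_j(y)\,s_{j-1}\Phi_j+\eta\,s_j\Phi_{j-1}\Big].\end{aligned}\tag{4}$$

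Its stationary points lie at the end of the chain, as Appendix C shows.

**Lemma 2.4.** There are positive absolute constants $\Lambda,\lambda,\eta,\epsilon_0,R_0$ such that, if $R\ge R_0$, then $\|\nabla\bar F(x)\|\le\epsilon_0$ implies $s_J>0$.

We fix these constants and assume $R\ge R_0\ge1$ from now on.

### 2.3 The components

Each component adds to $\bar F$ a random quadratic that changes slowly with $t$. Fix an integer $m\ge1$, and put $\bar r=10km$ and $\alpha=m/(D+1)$. For $1\le i\le N$ and integers $0\le\nu\le G/m$, let $Z_{i,\nu}$ be a $(D+1)\times(D+1)$ real matrix. All entries are independent of each other and of the earlier data, with density $\alpha^{-1}\cos^2(\pi u/(2\alpha))$ on $[-\alpha,\alpha]$.

Write $\bar Z_\nu=\frac1N\sum_iZ_{i,\nu}$ and $\hat p_\nu=(p-c_{m\nu},\bar r)\in\mathbb R^{D+1}$. Define

$$\bar f_i(x)=\bar F(x)+\frac12\sum_\nu\chi\Big(\frac{\|p-c_{m\nu}\|}{\bar r}\Big)\,\hat p_\nu^T(Z_{i,\nu}-\bar Z_\nu)\hat p_\nu .\tag{5}$$

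The average of the $\bar f_i$ is exactly $\bar F$. We will use the slabs

$$\mathcal R_e=\{x:|t-10ke|\le4k\},\qquad \mathcal W_\nu=\{x:|t-\nu\bar r|\le2\bar r\}.$$

The $\mathcal R_e$ are disjoint, and $\mathcal R_e$ contains the support of $Q_e$. The *window* $\mathcal W_\nu$ contains the support of the $\nu$th term of (5). Every point lies in at most five windows. For $\nu(e)=\lfloor e/m\rfloor$ we have $\mathcal R_e\subset\mathcal W_{\nu(e)}$, and

$$\|p-c_{m\nu(e)}\|\le10k(m-1)+4k<\bar r\quad\text{on the support of }Q_e.\tag{6}$$

The following bounds are proved in Appendix D.

**Lemma 2.5.** Every realization of (5) satisfies Assumption 2.1 with constants $\bar L=C(\ell^2+m)$, $\bar\rho=C\ell^{3/2}$ and $\bar\Delta=C\ell^2G$.

The instance thus has $T$ of order $\ell^{11/4}G$. We will show that, without useful Hessians, it takes order $\ell^3G$ queries.

## 3 Analysis of the lower bound

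Fix an algorithm that makes at most $\bar n$ queries on every history. We assume that its last query is at its output. Probabilities include the random instance.

### 3.1 Gates are opened in order

A point *opens* gate $j$ if $|t-j|\le1/4$ and, when the gate is locked, $\|y-w_j\|\le1/5$. Let $\bar F^{[j]}$ be (4) with $s_i$ and $\Phi_i$ replaced by zero for all $i\ge j$. It does not involve $u_i$ or $w_i$ for $i\ge j$, nor $a_i$ for $i>j$.

The *staged oracle* keeps a counter $j$, initially $1$. If a query opens gate $j\le J$, the counter increases by one. The oracle then answers with $\bar F^{[j]}$ in place of $\bar F$ in (5), using the updated counter.

**Lemma 3.1.** Suppose $d_0\ge64\log^2(100J\bar n)$. With the true oracle, the output satisfies $\|\nabla\bar F\|\le\epsilon_0$ with probability at most

$$0.01+\mathbb P(\text{the staged counter reaches }J+1).$$

*Proof.* Call a staged query *premature* if $\|z_i\|\le2R$ and $u_i^Tz_i\ge1$ for some $i$ at least as large as the updated counter. Fix $i$ and condition on everything except $u_i$. This determines all queries whose updated counter is at most $i$. By the spherical cap bound, each satisfies the two inequalities with probability at most $e^{-d_0/(8R^2)}=e^{-\sqrt{d_0}/8}$. So a premature query occurs with probability at most $0.01$.

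Suppose none occurs, and consider a query with updated counter $j\le J$. It does not open gate $j$, since no point opens two gates. Hence $\beta_j\psi_j$ and all $s_i$ with $i\ge j$ vanish near it, and $\bar F=\bar F^{[j]}$ there. The true and staged runs therefore coincide. If the final counter is at most $J$, then $s_J=0$ at the output, and Lemma 2.4 applies. ∎

### 3.2 Gradients alone open gates slowly

Let $n_j$ be the index of the query that advances the counter from $j$. Call a locked gate *fast* if $n_j$ exists and $n_j-n_{j-1}\le10^{-5}\ell$.

Fix $0<b\le N/2$. Call segment $e$ *light* if the following hold:

1. At most $\ell^3$ queries lie in $\mathcal R_e$.
2. Every Hessian batch in $\mathcal R_e$ has size at most $b$.
3. At most $5m\ell^3$ queries lie in $\mathcal W_{\nu(e)}$.
4. No snapshot lies in $\mathcal W_{\nu(e)}$.

Fix a gate $j$ of segment $e$. The *stopped run* is the staged run, halted just before a query would violate one of these conditions. The *blind run* is defined in the same way, except that the term $-\nabla^2Q_e$ is omitted from all returned Hessians.

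**Lemma 3.2.** In the blind run, gate $j$ is fast with probability at most $0.01$.

*Proof.* Drop the conditioning on (3) in segment $e$, and bound the probability that (3) holds and the gate is fast. By Lemma 2.3, restoring the conditioning costs a factor of at most two. Write $U=U_e$, $M=M_e$ and $a=a_j$.

We simulate the run by a procedure as in Lemma 2.2, whose seed contains all randomness other than $U$. First compute the keys of the gates before $j$ in segment $e$. At each query in $\mathcal R_e$, ask for $Uy$ and $U^*y$. These give $My$, hence $Q_e$ and $\nabla Q_e$. While the counter is at most $j$, the blind answers need nothing else about $U$.

Until the counter becomes $j$, the simulation does not use $a$. It makes at most $q=20k\ell+2\ell^3=22\ell^3$ products, which we pad with zero vectors to exactly $q$. Thus $(U,P_q)$ is independent of $a$.

Now freeze the counter at $j$. Simulate the pending query and the next $10^{-5}\ell$ queries, padding to $q'=4\cdot10^{-5}\ell$ further products. The simulated queries agree with the blind run up to and including the one that opens gate $j$.

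If the gate is fast, $V_{q+q'}$ therefore contains a vector within $1/5$ of $w_j$. Under (3), this gives

$$\|P_{q+q'}M^{-1}a\|^2\ge\tfrac15-\big(\tfrac15+\tfrac1{50}\big)^2>\tfrac17 .$$

For any orthogonal projector $P$, we have $\|PM^{-1}a\|^2\le\operatorname{tr}(PM^{-1})\,a^*M^{-1}a$. So under (3), the left side above is at most

$$X:=\|P_qM^{-1}a\|^2+2\operatorname{tr}\big[(P_{q+q'}-P_q)M^{-1}\big].$$

By independence, Lemma 2.2 and (2),

$$\mathbb EX\le\frac\ell W\,q\int h^2+2q'\int h\le\frac qW+\frac{2q'}\ell<10^{-4}.$$

By Markov's inequality, the required probability is at most $2\cdot7\cdot10^{-4}$. ∎

### 3.3 Fresh Hessian batches add little information

**Lemma 3.3.** The probabilities that gate $j$ is fast in the stopped and blind runs are equal if $b<1$. Otherwise they differ by at most

$$C\Big(\frac{\ell^{13}\sqrt b}{m}+\frac{\ell^6m\log(2N)}N\Big).$$

*Proof.* We pass from one run to the other in $\ell^3$ steps. Each step makes the answer to one more Hessian batch in $\mathcal R_e$ blind, in order of occurrence. Fix a step, and call the query that it changes *special*. We reproduce the change by shifting the matrices $Z_i=Z_{i,\nu(e)}$.

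**Batches as linear functionals.** For a batch $\mathcal B$ of size $n$, let $v_{\mathcal B}\in\mathbb R^N$ be its vector of multiplicities minus $(n/N)\mathbf 1$. Write $Z(v)=\sum_iv_iZ_i$. The answer to a batch query depends on $Z$ only through

$$\sum_{i\in\mathcal B}(Z_i-\bar Z)=Z(v_{\mathcal B}).$$

With replacement, $\mathbb E\,v_{\mathcal B}v_{\mathcal B}^T=\frac nN(I-\mathbf 1\mathbf 1^T/N)$. Without replacement, this is multiplied by $\frac{N-n}{N-1}$. In both cases,

$$\mathbb E\,v_{\mathcal B}v_{\mathcal B}^T\preceq\frac nNI,\qquad \|v_{\mathcal B}\|^2\ge n-\frac{n^2}N.\tag{7}$$

**Drawing the batches in advance.** Let $\iota=\lfloor\log_2N\rfloor$. A *kit* consists of two independent families of blocks:

- independent samples with replacement, of sizes $1,2,\dots,2^\iota$;
- a uniform partition of $\{1,\dots,N\}$ into blocks of sizes $1,2,\dots,2^{\iota-1}$ and $N-2^\iota+1$.

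For either sampling rule and every $n\le N$, a prescribed union of blocks has the law of a fresh batch of size $n$. For $n\le N/2$ we use the binary expansion of $n$. The vector $v_{\mathcal B}$ is the sum of the vectors of the blocks used.

Give the special query its own kit. Give the other queries in $\mathcal W_{\nu(e)}$, in order, kits from a list of length $5m\ell^3$. Use separate kits for the remaining queries. All kits are independent of each other and of the instance, so both runs have the correct law.

Let $\mathcal V\subset\mathbb R^N$ be the span of the vectors of all blocks in the list. It is independent of $Z$ and of the special kit, and

$$\dim\mathcal V\le Cm\ell^3\log(2N).$$

There is no snapshot in the window. Hence, for a given query, every answer except the special one depends on $Z$ only through $(Z(v))_{v\in\mathcal V}$.

Let $v$ be the vector of the special batch, let $n\le b$ be its size, and let $v^\perp$ be its projection onto $\mathcal V^\perp$. Condition on everything except the special kit. By (7), $\|v\|^2\ge n/2$ and $\mathbb E\|v-v^\perp\|^2\le n\dim\mathcal V/N$. Therefore

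$$\mathbb P\big(\text{the special query occurs and }\|v^\perp\|^2<n/4\big)\le\frac{4\dim\mathcal V}N.\tag{8}$$

**The shift.** Now condition on everything except $Z$. Let $p$ be the $(t,y)$ part of the special query, and define

$$\Sigma=-\nabla^2Q_e(p),\qquad \Pi=\big[\,I,\ -(p-c_{m\nu(e)})/\bar r\,\big],\qquad \hat\Sigma=\Pi^T\Sigma\Pi .$$

If $\Sigma\ne0$, then (6) gives $\|\Pi\|^2\le2$. Also $\|\Sigma\|\le C\ell^2$ by Appendix D, so $\|\hat\Sigma\|_F\le C\ell^2\sqrt D$. Put

$$Z_i'=Z_i+\delta_i(Z),\qquad \delta_i(Z)=\frac{n\,v_i^\perp}{\|v^\perp\|^2}\,\hat\Sigma .$$

Set $\delta=0$ on the event in (8), and also when there is no special query.

The shift preserves $Z(v')$ for every $v'\in\mathcal V$. Outside the two exceptional cases, it adds $n\hat\Sigma$ to $Z(v)$. By (5) and (6), it then adds to the special batch average a function equal to $\frac12(p'-p)^T\Sigma(p'-p)$ for $p'$ near $p$. At $p$, this function has value zero, gradient zero and Hessian $\Sigma$.

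Consequently, outside the event in (8), answering the special query in full under $Z$ produces the same entire transcript as answering it blindly under $Z'$.

**The cost of the shift.** The shift $\delta(Z)$ depends only on the projection of $Z$ onto $\mathcal V\otimes\mathbb R^{(D+1)\times(D+1)}$. It takes values in the orthogonal complement of that space, so it acts as a fixed translation on each fiber.

Let $\varphi$ be the joint density of $Z$, which is $C^1$. By Fubini's theorem, $Z'$ has density $\varphi(Z-\delta(Z))$. Applying the fundamental theorem of calculus on each fiber gives

$$\int|\varphi(Z-\delta(Z))-\varphi(Z)|\,dZ\le\int|\langle\nabla\varphi(Z),\delta(Z)\rangle|\,dZ=\mathbb E\Big|\sum_i\langle Y_i,\delta_i\rangle\Big|,$$

where $Y_i=\nabla_{Z_i}\log\varphi(Z)$. The entries of the $Y_i$ are independent, with mean zero and variance $\pi^2/\alpha^2$.

The size $n$ may depend on $Z$, so we bound the last expression block by block:

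$$\Big|\sum_i\langle Y_i,\delta_i\rangle\Big|\le C\ell^2\sqrt D\,\sum_{\mathcal A}\|Y(v_{\mathcal A}^\perp)\|_F .$$

Here $\mathcal A$ ranges over the dyadic blocks of size at most $b$ in the special kit. These blocks and $\mathcal V$ are independent of $Z$. Averaging also over the kits, (7) gives

$$\mathbb E\|Y(v_{\mathcal A}^\perp)\|_F\le\frac{\pi(D+1)\sqrt{|\mathcal A|}}\alpha .$$

The sum over blocks is geometric. So the average total variation distance between $Z$ and $Z'$ is at most

$$C\ell^2D^{5/2}\sqrt b/m\le C\ell^{10}\sqrt b/m .$$

Adding (8) and summing over the $\ell^3$ steps proves the lemma. ∎

### 3.4 Bounding the Hessian sample complexity

We can now state the trade-off. We read $T^2/S^2$ as $+\infty$ when $S=0$.

**Theorem 3.4.** There are absolute constants $C$ and $0<c\le1$ with the following property. Let $N\ge1$, $K\ge1$, $\min\{T,\kappa\}\ge CK^{16}$ and $\theta=cK^{-144}$. Suppose

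$$0\le S\le\theta T,\qquad 0\le B\le\theta\,T\min\{N,\ \kappa,\ T^2/S^2\}.$$

There is a distribution over instances satisfying Assumption 2.1, in dimension $O(T\log^2T)$, for which the following holds. Every algorithm in the model of Section 2 with at most $KT$ queries, at most $S$ snapshots, and Hessian batches of total size at most $B$ outputs a point with $\|\nabla F(x)\|\le\epsilon$ with probability at most $1/20$.

**Remark 3.5.** When $K$ is a sufficiently large constant, each term of the minimum is attained. CR attains $NT$, and SCR attains $\kappa T$ up to a logarithm.

For the third term, take Algorithm 2 of [18] with $\sigma=3\rho$ and the random output option. The proof of [18, Theorem 3.4] gives $\mathbb E\|\nabla F\|\le\epsilon/2$ after $O(T)$ iterations. In that argument, $N$ enters only through the epoch length $\mu$ and the batch size $72\mu^2$. Taking $\mu$ of order $T/S$ gives $B=O(T^3/S^2)$ for $S\ge1$.

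*Proof of Theorem 3.4.* Let $\ell$ be the least multiple of $10^5$ with $\ell\ge C_0K^4$, where $C_0$ is a sufficiently large absolute constant. Choose $C$ and $c$ so that $\min\{T,\kappa\}\ge\ell^4$ and $\theta\le\ell^{-36}$. Put

$$\gamma=\min\Big\{N,\ \kappa,\ \frac{T^2}{\ell^6S^2}\Big\}\ge1,\qquad m=\lfloor\sqrt\gamma\rfloor,\qquad b=\ell^{-27}\gamma,\qquad G=\Big\lfloor\frac T{C_1\ell^{11/4}}\Big\rfloor .$$

The absolute constant $C_1$ is chosen before $C_0$, so that Lemma 2.5 gives $\bar\Delta\sqrt{\bar\rho}\le\epsilon_0^{3/2}T$. For large $C_0$,

$$G\ge10^7KT/\ell^3.\tag{9}$$

Append a gradient query at the output. The number of queries is then at most $\bar n=KT+1\le10^{-6}\ell^3G$. Choose $d_0=O(\log^2T)$ to satisfy Lemmas 2.4 and 3.1. The dimension is $D+Jd_0=O(T\log^2T)$.

*Scaling.* Let $\tau=\sqrt{\epsilon\bar\rho/(\epsilon_0\rho)}$ and $f_i(x)=(\epsilon\tau/\epsilon_0)\,\bar f_i(x/\tau)$. The Hessians are $\rho$-Lipschitz in the Frobenius norm, and the gap is at most $\Delta$ by the choice of $C_1$. The gradients are $L$-Lipschitz provided $\bar L^2\le\epsilon_0\bar\rho\kappa$. This holds for large $\ell$, because $\ell^4\le\kappa$ and $m^2\le\kappa$. Finally, $\|\nabla F(x)\|\le\epsilon$ is equivalent to $\|\nabla\bar F(x/\tau)\|\le\epsilon_0$. We may therefore work with the unscaled instance.

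*One gate.* We have $b\le N/2$ and $\ell^{13}\sqrt b/m\le2\ell^{-1/2}$. If $b\ge1$, then $N\ge\ell^{27}$, and $m\le\sqrt N$ gives

$$\frac{\ell^6m\log(2N)}N\le C\ell^6N^{-1/3}\le C\ell^{-3}.$$

The error in Lemma 3.3 is thus at most $0.01$ for large $C_0$. When a segment is light, its stopped run equals the staged run. Together with Lemma 3.2, this shows that every locked gate $j$ satisfies

$$\mathbb P(\text{in the staged run, }j\text{ is fast and its segment is light})\le0.02.\tag{10}$$

*Counting.* On every run, the numbers of segments violating the four conditions for lightness are at most

$$\frac{\bar n}{\ell^3},\qquad \frac Bb\le\frac T{\ell^3},\qquad m\cdot\frac{5\bar n}{5m\ell^3},\qquad 5mS\le\frac{5T}{\ell^3},$$

respectively. Here we used that a point lies in at most five windows and that each window serves at most $m$ segments. By (9), each number is at most $10^{-6}G$.

If the counter reaches $J+1$, at most $10^5\bar n/\ell\le kG/10$ locked gates are not fast. More than half of the $kG$ locked gates are then fast and lie in light segments. By (10) and Markov's inequality, this has probability at most $0.04$. Lemma 3.1 completes the proof. ∎

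Charging for the snapshots gives the total complexity.

**Corollary 3.6.** Let $K\ge1$ and $\min\{T,\kappa\}\ge CK^{16}$. Consider an algorithm in the model of Section 2. Suppose that, on every instance satisfying Assumption 2.1, it makes at most $KT$ queries in expectation and achieves $\|\nabla F(x)\|\le\epsilon$ with probability at least $1/2$. Then on some instance of dimension $O(T\log^2T)$, its expected number of Hessian samples is at least

$$cK^{-144}\min\{N+N^{2/3}T,\ \kappa T\}.$$

*Proof.* Let $\Gamma$ denote the minimum. Let $\theta$ be the constant of Theorem 3.4 for $10K$, and put $B=\theta\Gamma/2$. Suppose the expected cost is at most $B/10$ on every instance of the dimension in that theorem. Stop the algorithm before it exceeds $10KT$ queries or cost $B$. It still succeeds with probability at least $3/10$, and it takes at most $S=\lfloor B/N\rfloor$ snapshots.

Since $\Gamma\le2NT$ and $\Gamma\le\kappa T$, we have $S\le\theta T$ and $B\le\theta T\min\{N,\kappa\}$. If $S\ge1$, then $N\le\Gamma/2$, which forces $\Gamma\le2N^{2/3}T$. In that case $S\le T/N^{1/3}$, so

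$$B\le\theta N^{2/3}T\le\theta T^3/S^2 .$$

Theorem 3.4 therefore bounds the success probability by $1/20$, a contradiction. ∎

## 4 Discussion

For constant $K$ and large $T$ and $\kappa$, Corollary 3.6 matches the upper bound of [18] up to a constant factor whenever $\kappa\ge N^{2/3}+N/T$. With $L$, $\rho$ and $\Delta$ fixed, this is the range $\epsilon=O(N^{-2/3})$. For smaller $\kappa$, still above the constant threshold, plain subsampling is optimal in the model up to a logarithm.

The restriction on the oracle cannot be dropped. The recursive method of [19] also uses $O(T)$ iterations and batch averages, yet needs only $\widetilde O(N+N^{1/2}T)$ Hessian samples. For $T\ge\sqrt N$ and $\kappa\ge N^{2/3}$, it beats every algorithm in our model with $O(T)$ queries by a factor $N^{1/6}$, up to logarithms. The proof shows where this gain arises. If a batch is evaluated at two nearby points, its vector belongs to $\mathcal V$, and (8) fails.

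Our bounds also do not cover methods that choose their own indices or inspect the individual members of large batches away from snapshots. Finally, we have not optimized the numerical constants or the powers of $K$. Some loss with growing $K$ is unavoidable [1, 7], and we do not determine its sharp form.

## Appendix A. Proof of Lemma 2.2

The history before step $n$ determines $V=V_{n-1}$ and $A=UP_{n-1}$. Conditionally on this history, the restriction of $U$ to $V^\perp$ is a uniform isometry onto $(UV)^\perp$. This follows by induction. A product with $U$ reveals at most the image of one known unit vector in $V^\perp$. The remaining conditional law is invariant under right multiplication by the unitaries that fix the enlarged subspace pointwise. For a product with $U^*$, apply the same argument to the inverse isometry.

In particular, the conditional law of $U-A$ is invariant under multiplication by a scalar of modulus one. Expanding $(A+(U-A))^i$ and averaging over this scalar gives

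$$\mathbb E[U^i\mid\text{history}]=A^i\qquad(i\ge1).$$

If $P_n\ne P_{n-1}$, there are two cases. For a product with $U$, the difference is $vv^*$ for a known unit vector $v\perp V$, and $Av=0$. For a product with $U^*$, it is $U^*vv^*U$ for a known unit vector $v\perp UV$, and $v^*A=0$.

In both cases the trace equals $v^*\phi(U)v$, and $v^*U^iv$ has conditional mean zero for every $i\ne0$. The conditional mean of the trace is therefore $\int\phi$ for trigonometric polynomials. Uniform approximation extends this to continuous $\phi$. If $P_n=P_{n-1}$, the trace is zero. ∎

## Appendix B. Proof of Lemma 2.3

For nonzero integers $n$ and $n'$, we have $\mathbb E\operatorname{tr}U^n=0$ and, by [6, Theorem 2.1],

$$\mathbb E\big[\operatorname{tr}U^n\,\overline{\operatorname{tr}U^{n'}}\big]=\mathbf 1_{n=n'}\min\{|n|,W\}.$$

For smooth real $\phi$, it follows that $\operatorname{tr}\phi(U)$ has mean $W\int\phi$ and variance at most $W\int\phi^2$.

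Given $U$, the variable $X_\phi=a^*\phi(U)a$ has mean $(\ell/W)\operatorname{tr}\phi(U)$ and variance $(\ell/W)^2\operatorname{tr}\phi(U)^2$. Hence

$$\mathbb EX_\phi=\ell\int\phi,\qquad \operatorname{Var}X_\phi\le\frac{2\ell^2}W\int\phi^2 .$$

Parseval's identity gives

$$\int h^2=\frac{\ell^2+(\ell-1)^2}{(2\ell-1)^3}\ge\frac1{4\ell},\qquad \int(h-\tilde h)^2\le r^{20\ell}\int h^2\le\frac{e^{-20}}\ell .$$

Take $\phi=1/\ell$, $h$, $h^2$ and $(h-\tilde h)^2$ in turn. Each takes values in $[0,1]$ and has integral at most $1/\ell$, so each variance is at most $2\ell/W$. The four means are $1$, at most $1$, at least $1/4$, and at most $e^{-20}$.

Thus (3) holds if every $X_\phi$ is within $10^{-4}$ of its mean. By Chebyshev's inequality, this fails for some vector with probability at most $4k\cdot10^8\cdot2\ell/W=0.08$. ∎

## Appendix C. Proof of Lemma 2.4

We choose $\eta\le1$ small and $\Lambda\ge6$ large, and then set

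$$\lambda=\epsilon_0=\tfrac14\min\{\mu_0,\ \eta/10\},\qquad \mu_0=\min\{\Psi'(u):0.01\le\Psi(u)\le0.99\}>0 .$$

The constant $R_0\ge1$ is chosen last. Suppose $\|\nabla\bar F(x)\|\le\epsilon_0$. We use that $0\le\varsigma'\le1$, that $|\varsigma|\le6$, and that $\varsigma'=1$ on $[-3,3]$.

**The variable $y$.** At most one $Q_e$ and one $\beta_j$ are nonzero near $x$. Let $\chi_e$ be the cutoff in $Q_e$, with $\chi_e=0$ if no segment is active. Since $\chi'\le0$, the $y$-gradient of $2\ell^2\|y\|^2-Q_e$ is $\tilde My$, where

$$\tilde M=\chi_eM_e+(1-\chi_e)4\ell^2I+\upsilon I\succeq M_e\succeq I$$

for some scalar $\upsilon\ge0$. Therefore, for small $\eta$,

$$y=\tilde M^{-1}(\vartheta a_j+\zeta),\qquad \vartheta=\beta_js_{j-1}\varsigma'(\langle a_j,y\rangle)\in[0,1],\qquad \|\zeta\|\le\epsilon_0+C\eta\le0.01.\tag{11}$$

If $\vartheta a_j\ne0$, we may take $e$ to be the segment of $j$. Then (3) gives $\|\tilde M^{-1}a_j\|^2\le a_j^*\tilde M^{-1}a_j\le2$. It follows that $\|y\|\le3/2$ in all cases. The same bounds give $|\langle a_j,y\rangle|<3$ whenever $\beta_j\ne0$, so $\vartheta=\beta_js_{j-1}$.

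**The variables $z_j$.** Apart from $\lambda z_j$, the $z_j$-gradient has norm at most $C\Lambda$. Hence $\|z_j\|\le(C\Lambda+1)/\lambda<R_0$ for large $R_0$, and the radial cutoffs equal one near $x$.

Put $\xi_j=u_j^Tz_j$ and $\Upsilon_j=\beta_j\psi_js_{j-1}+\beta_{j+1}s_{j+1}$, with $s_{J+1}=0$. In $u_j^T\nabla_{z_j}\bar F$, the coefficient of $-\Psi'(\xi_j)$ is at least $2\Lambda-6\ge1$. Thus

$$-\epsilon_0\le u_j^T\nabla_{z_j}\bar F\le\lambda\xi_j-\Psi'(\xi_j)-\eta\,\Phi'(\xi_j)\Upsilon_j .\tag{12}$$

If $0.01\le s_j\le0.99$, the right side is at most $2\lambda-\mu_0<-\epsilon_0$. So every index is either *on* ($s_j>0.99$) or *off* ($s_j<0.01$).

Moreover, an off index $1\le j\le J$ has $\Upsilon_j<1/2$. Indeed, it has $\xi_j<2$. If $\Upsilon_j\ge1/2$, the right side of (12) is at most $2\lambda-\eta/10$ for $\xi_j\ge-2$, and at most $-2\lambda$ otherwise. Both bounds contradict (12).

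**The variable $t$.** Since $\|y\|\le3/2$ and $k=\ell^2$, we have $|\partial_tQ_e|\le C$. The second line of (4) also has $t$-derivative bounded by $C$, independently of $\Lambda$. For large $\Lambda$, it follows that

$$\tfrac14\le\sum_{j=0}^J\omega_j(t)s_j\le\tfrac34 .$$

This is possible only if $|t-j|\le1/8$ for some $1\le j\le J+1$, with exactly one of $j-1$ and $j$ on. Suppose $j\le J$, and note that $\beta_j(t)=1$.

If $j$ is on and $j-1$ is off, then $j\ge2$ and $\Upsilon_{j-1}>1/2$, a contradiction.

If $j-1$ is on and $j$ is off, we claim that $\psi_j(y)=1$. Only locked gates need checking. There $\|p-c_e\|\le k+2<2k$, so $\tilde M=M_e$. By (3) and (11),

$$\|y-w_j\|\le0.01\sqrt2+0.01+0.02<0.1 .$$

This proves the claim. Hence $\Upsilon_j>1/2$, again a contradiction.

Therefore $j=J+1$. Since $J+1$ is off, $J$ is on. ∎

## Appendix D. Proof of Lemma 2.5

We have $\bar F(0)=-2\Lambda$. The function $t-2A_0(t)$ is bounded below, and $1\le A_j\le2$ for $j\ge1$. Also $2\ell^2\|y\|^2\ge\sum_eQ_e$, and the second line of (4) is bounded by $C$. The gap is therefore at most $CJ\le C\ell^2G$.

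For smoothness, we use the seminorms

$$[f]_0=\sup|f|,\quad[f]_1=\sup\|\nabla f\|,\quad[f]_2=\sup\|\nabla^2f\|_F,\quad[f]_3=\sup_{x,\ \|v\|=1}\|\nabla^3f(x)[v]\|_F .$$

They satisfy $[fg]_n\le\sum_i\binom ni[f]_i[g]_{n-i}$. On $\mathbb R^n$, the derivative of order $i\le3$ of $\chi(\|\cdot\|/s)$ has operator norm at most $Cs^{-i}$. Passing to the Frobenius norm costs at most a factor $\sqrt n$.

*Chain terms.* Because $R^2=\sqrt{d_0}$, all four seminorms of $s_j$ and $\Phi_j$ are at most $C$. Near any point, all but two of the $A_j$ are constant. The terms $A_js_j$ with constant $A_j$ depend on separate blocks $z_j$. Their sum has a block-diagonal Hessian of operator norm at most $C$. The derivative of this Hessian in a direction $v$ has Frobenius norm at most $C(\sum_j\|v_j\|^2)^{1/2}\le C\|v\|$. The two remaining terms obey the same bounds by the product rule.

*Gate terms.* Only one is nonzero near any point. All four seminorms of $\psi_j$ are at most $C\sqrt D\le C\ell^{3/2}$. The derivatives of $\varsigma(\langle a_j,y\rangle)$ have rank one, so (3) bounds its seminorms by $C\ell^{3/2}$ as well. Each product in (4) contains at most one of these two factors.

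*Quadratic terms.* The global quadratics contribute $C\ell^2$ to $\bar L$ and nothing to $\bar\rho$. On the support of $Q_e$ we have $\|y\|\le4k$. So its second and third derivatives have operator norms at most $C\ell^2$ and $C\ell^2/k=C$.

In (5), we have $\|Z_{i,\nu}-\bar Z_\nu\|\le2m$, and $\|\hat p_\nu\|\le3\bar r$ on the support of the cutoff. The corresponding operator norms are at most $Cm$ and $Cm/\bar r\le C$. These terms and the $Q_e$ depend only on $p\in\mathbb R^D$, and at most six of them are nonzero near any point. Their contribution to $\bar\rho$ is thus at most $C\sqrt D\le C\ell^{3/2}$.

Adding the three groups of terms proves the lemma. ∎
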